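# Nearly Efficient Markov Equilibria of Negatively Correlated Bandits with Faint Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players experiment with exponential bandits, exactly one of which has a good risky arm. Klein and Rady showed that for high stakes the unique Markov perfect equilibrium is myopic and inefficient. I ask whether this survives when each risky arm, while in use, also emits a faint Brownian signal of its type. It does not. For intermediate and high stakes and a sufficiently faint signal, there is a symmetric Markov perfect equilibrium in pure strategies whose average payoff is arbitrarily close to the first best, uniformly in the prior. More generally, the payoffs from a common cutoff of at most one half are limits of equilibrium payoffs if and only if the cutoff lies between the single-agent and the myopic cutoff. Equilibria that are themselves in cutoff strategies have a unique limit. With at most $K$ switching points, the smallest efficiency loss in the limit is of exact order $1/K$.

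# 1 Introduction

Since Bolton and Harris (1999) and Keller, Rady and Cripps (2005), Markov perfect equilibrium has been the usual solution concept for games of strategic experimentation, and free-riding the usual finding. Klein and Rady (2008, 2011) consider two players whose risky arms are of opposite types, like two laboratories pursuing incompatible hypotheses. If the stakes are not low, the truth is eventually found, but free-riding persists. For high stakes there is a single equilibrium, in which each player experiments only when doing so is myopically optimal. For intermediate stakes there is a continuum of equilibria, and in part of that range there are priors at which none is efficient.

These conclusions rest on a special feature of the model. When both players experiment without success, their failures cancel and the belief stands perfectly still. An optimistic player can therefore freeze the belief by joining his opponent's experiment. In practice, even an unsuccessful experiment produces some interim evidence, and the belief will tremble. Which outcomes can be sustained when it trembles very slightly?

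To answer this, I let each risky arm emit a Brownian signal while it is in use, and I let the precision of that signal vanish. Stakes are intermediate or high throughout. Among equilibria in cutoff strategies, noise acts as a selection device. They converge to the myopic equilibrium for high stakes, and to the symmetric member of the continuum for intermediate stakes.

The main result is that noise also creates new equilibria, and that these approach the first best. In fact, every common cutoff of at most one half that lies between the single-agent and the myopic cutoff can be approximated. The equilibria are exact, symmetric and pure, and have finitely many switching points. Thus, for high stakes, an arbitrarily uninformative signal raises the best equilibrium payoff by an amount that does not vanish with it. With at most $K$ switching points, the smallest loss in the limit is of order $1/K$.

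The intuition is as follows. The pessimistic player is willing to experiment if, should he stop, the belief would soon reach a point at which the optimistic player stops. The difficulty is to make the optimist stop there, since he would rather freeze the belief. The construction places this point very close to a belief across which the optimist's payoff drops sharply. With noise, he can cancel the drift of the belief but cannot hold it still, and he prefers to let his opponent carry it away from the drop.

The closest work, besides that of Klein and Rady, is Hörner, Klein and Rady (2022). For identical risky arms, they show that a diffusion component makes efficiency attainable in the frequent-action limit through history-dependent punishments, and that efficient behavior is not a Markov equilibrium. Here no history dependence is needed. The idea of several resting beliefs separated by payoff jumps is not mine: I recall it from Klein and Rady (2011), where it arises for intermediate stakes. What is new is that noise supports such resting beliefs where one player is past his myopic cutoff, and hence at arbitrarily high stakes. Selection by noise is familiar from Frankel and Pauzner (2000), and Cardaliaguet (2007) documents the instability of feedback equilibrium payoffs in a differential game on the line.

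Section 2 describes the model. Section 3 treats the planner, and Section 4 derives the incentive constraints. Section 5 contains the results, and Section 6 concludes. All proofs are in the appendix. Numbered results of Klein and Rady refer to the 2008 version.

# 2 The Model

Each of two players has a safe arm with flow payoff $s>0$ and a risky arm. A good risky arm pays $g>s$ per unit of time in expectation and produces breakthroughs at rate $\lambda$. A bad one pays zero in expectation and produces none. Exactly one risky arm is good. The unit of time is chosen so that $\lambda=1$, and both players discount at rate $r>0$. Payoffs are expressed per unit of time.

Let $k_i=1$ if player $i$ plays risky and $k_i=0$ otherwise, and let $\theta_i\in\{0,1\}$ indicate whether his risky arm is good. Besides all actions and breakthroughs, both players observe
$$dY_i=\sigma k_i\theta_i\,dt+\sqrt{k_i}\,dW_i,\qquad i=1,2,$$
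where $W_1,W_2$ are independent Brownian motions. The signal may be an interim report or a diffusion component of the risky payoff. The model of Klein and Rady is the case $\sigma=0$.

Let $p$ be the probability that player 1's arm is good. It jumps to 1 at rate $k_1p$ and to 0 at rate $k_2(1-p)$, after which both players take their dominant actions. Until then,
$$dp=(k_2-k_1)\,p(1-p)\,dt+\sigma\sqrt{k_1+k_2}\;p(1-p)\,dW$$
for a Brownian motion $W$. I mostly use the log-odds $x=\ln\frac{p}{1-p}$ as the state, and write $\varepsilon=\sigma^2/2$.

Without noise, the single-agent and myopic cutoffs are
$$p^*=\frac{rs}{(1+r)g-s},\qquad p^m=\frac sg .$$
Their log-odds satisfy $x^m=x^*+\ln(1+1/r)$. **Throughout, I assume $g/s>\frac{2r+1}{r+1}$**, which is equivalent to $x^*<0$. Stakes are *intermediate* if $x^m>0$ and *high* if $x^m\le0$, that is, if $g\ge2s$. For the remaining stakes, the noiseless game already has an efficient equilibrium.

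A Markov strategy is a function $k_i:\mathbb R\to\{0,1\}$ with finitely many discontinuities. A *switching point* of a profile is a state at which the action pair changes. A profile is *symmetric* if $k_2(x)=k_1(-x)$.

I consider only profiles with $k_1+k_2\ge1$. This excludes no equilibrium: where both play safe, one player assigns probability at least $\frac12>p^*$ to his own arm and gains from a short experiment. For $\sigma>0$, such a profile gives a nondegenerate diffusion with bounded coefficients in $x$. It therefore determines a unique law for beliefs (Karatzas and Shreve 1991, Section 5.5), whatever the actions at the switching points.

A *deviation* by player $i$ is any weak solution of the belief equation in which $k_i$ is progressively measurable and the opponent follows his Markov strategy. At that strategy's discontinuities, either action is allowed. A profile is a *Markov perfect equilibrium* (MPE) if no deviation is profitable from any initial belief. In particular, each player can secure $s$ by always playing safe.

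# 3 The Planner's Problem

Let $U^\sigma(p)$ be the highest feasible average of the two payoffs. By Proposition 3.2 of Klein and Rady, $U^0$ is attained when each player plays risky as long as the probability of his own arm being good is at least
$$\bar p=\frac{(1+r)s}{(1+r)g+s},\qquad p^*<\bar p<\min\{p^m,\tfrac12\}.$$
On $[\bar p,1-\bar p]$ both play risky, and $U^0$ equals the constant $u_{11}=\frac12\left(g+\frac s{1+r}\right)$. A faint signal is worth almost nothing to the planner.

**Lemma 3.1** *There is a constant $C$ such that $U^0\le U^\sigma\le U^0+C\sigma^2$.*

# 4 The Strategic Problem

Write player 1's payoff as
$$u_1=s+(g-s)\,p\,f(x).$$
Player 2's payoff is normalized in the same way in terms of his own log-odds $-x$, so everything below applies to him as well. Define
$$w(x)=1-e^{x^*-x},\qquad m(x)=1-e^{x^m-x}.$$
Here $w$ is the normalized payoff when both play risky until a breakthrough, and $m$ has the sign of the myopic gain from playing risky. Note that
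$$rw-w'=rm,\qquad m'=(1+r)(w-m),\qquad w''+w'=m''+m'=0. \tag{1}$$

The signal adds $(k_1+k_2)\frac{\varepsilon}{r}p^2(1-p)^2u_1''$ to the Bellman equation of Klein and Rady. In terms of $f$, that equation becomes
$$rf=k_2\big[\varepsilon(f''+f')+f'\big]+\max_{k_1\in\{0,1\}}k_1\big[\varepsilon(f''+f')-f'-f+(1+r)w\big]. \tag{2}$$
Put $M=(1+r)(w-f)$. By standard results for one-dimensional diffusions, the payoff from a given profile is the unique $C^1$, piecewise $C^2$ function with $u_1$ bounded that satisfies
$$\varepsilon(f''+f')=\begin{cases} rf-f' &\text{where }(k_1,k_2)=(0,1),\\ -M/2&\text{where }(k_1,k_2)=(1,1),\\ f'-M&\text{where }(k_1,k_2)=(1,0).\end{cases}\tag{3}$$
Incentives against an experimenting opponent are governed by the continuous function
$$\chi=M-2(f'-rf).$$

**Lemma 4.1** *Let $\sigma>0$. Player 1 has no profitable deviation if and only if $\chi\le0$ where $(0,1)$ is played, $\chi\ge0$ where $(1,1)$ is played, and $f\ge0$ where $(1,0)$ is played.*

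The benchmarks below are the noiseless profiles in which each player plays risky whenever his own log-odds are at least $\hat x\le0$. Each player's normalized payoff is then
$$f_{\hat x}(x)=\begin{cases} w(\hat x)\,e^{r(x-\hat x)}& x\le\hat x,\\ w(x)&\hat x\le x\le-\hat x,\\ m(x)+\big[w(-\hat x)-m(-\hat x)\big]e^{-(1+r)(x+\hat x)}&x\ge-\hat x.\end{cases}$$
I call these the *payoffs of the common cutoff* $\hat p$, where $\hat p$ has log-odds $\hat x$.

# 5 Markov Perfect Equilibria

## 5.1 Walls and Wells

Let $c_0=\max\{0,-x^m\}$, so that $c_0<-x^*$.

**Proposition 5.1 (Construction)** *Fix $n\ge0$ and $c_0<c_1<\dots<c_n<-x^*$. For every sufficiently small $\sigma>0$, there are numbers*
$$0<b_0<c_1<a_1<b_1<\dots<c_n<a_n<b_n$$
*and a symmetric MPE that prescribes, for $x>0$,*

- *$(1,1)$ on $(0,b_0)$ and on each $(a_j,b_j)$;*
- *$(1,0)$ on each $(b_{j-1},c_j)$ and on $(b_n,\infty)$;*
- *$(0,1)$ on each $(c_j,a_j)$.*

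*As $\sigma\to0$, we have $b_0\to c_0$, $a_j-c_j=O(\sigma^2\ln\frac1\sigma)$ and $b_j-a_j=O(\sigma)$. Moreover,*
$$\limsup_{\sigma\to0}\ \sup_x|f(x)-f_{-c_n}(x)|\le C\delta,$$
*where $\delta=\max_j(c_j-c_{j-1})$, with $\delta=0$ if $n=0$, and $C$ depends only on $r$, $g$ and $s$.*

Call the points $\pm c_j$ with $j\ge1$ *walls*, and the maximal intervals on which both play risky *wells*. The belief drifts away from each wall and towards each well. Call the short intervals $(c_j,a_j)$ and their mirror images *buffers*.

In the well $(a_j,b_j)$, player 2 experiments although he is past his myopic cutoff. If he stopped, the belief would slide into the buffer, where player 1 stops. Player 1 may be very optimistic there, but by playing risky he would cancel the drift that keeps the belief away from the wall. Beyond the wall he would have to experiment alone all the way down to the next well. The width of the buffer is chosen so that, at its upper end, this risk exactly offsets his gain from playing risky. Without noise there would be no such risk.

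## 5.2 Efficiency

Since the walls can be placed as close together as we like, the players can be made to experiment jointly near every belief in a whole interval.

**Proposition 5.2 (Attainable cutoffs)** *Let $0<\hat p\le\frac12$.*

*(i) If $p^*\le\hat p\le p^m$, then for each $\eta>0$ and all sufficiently small $\sigma>0$ there is a symmetric MPE whose payoffs are within $\eta$ of the payoffs of the common cutoff $\hat p$ at every belief.*

*(ii) Otherwise, no sequence of MPE with $\sigma\downarrow0$, symmetric or not, has payoffs converging uniformly to those of the common cutoff $\hat p$.*

Taking $\hat p=\bar p$ and using Lemma 3.1 gives the main result.

**Corollary 5.3 (Efficiency)** *For each $\eta>0$ and all sufficiently small $\sigma>0$, there is a symmetric MPE with $\frac12(u_1+u_2)\ge U^\sigma-\eta$ at every belief.*

Compare Propositions 6.4 and 6.6 of Klein and Rady. For $\sigma=0$ and high stakes, the only MPE has the common cutoff $p^m$. Above a threshold in the intermediate range, some priors already admit no efficient MPE. With faint noise, there is no such threshold for approximate efficiency, and one equilibrium serves all priors.

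## 5.3 Simple Equilibria

The gain requires strategies that are not monotone in the belief.

**Proposition 5.4 (Cutoff equilibria)** *For sufficiently small $\sigma>0$, an MPE in cutoff strategies exists, and every such MPE is symmetric. As $\sigma\to0$, player 1's cutoff in any such MPE converges to $\min\{p^m,\frac12\}$.*

For intermediate stakes, therefore, only one member of the continuum in Proposition 6.5 of Klein and Rady is a limit of cutoff equilibria.

More generally, let $\ell(\sigma,K)$ be the infimum of $\sup_p\left[U^\sigma-\frac12(u_1+u_2)\right]$ over all MPE with at most $K$ switching points.

**Proposition 5.5 (Number of switches)** *There are constants $0<\underline C<\overline C$, depending only on $r$, $g$ and $s$, such that for all $K\ge2$,*
$$\frac{\underline C}{K}\le\liminf_{\sigma\downarrow0}\ell(\sigma,K)\le\limsup_{\sigma\downarrow0}\ell(\sigma,K)\le\frac{\overline C}{K}.$$

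# 6 Conclusion

For high stakes, the uniqueness and inefficiency of equilibrium with negatively correlated exponential bandits depend on the players' ability to hold the belief exactly still. Faint interim evidence preserves the myopic prediction if players are confined to cutoff strategies. Otherwise, it lets them come arbitrarily close to the first best with Markov strategies.

The results are asymptotic. I do not claim exact efficiency for any fixed $\sigma>0$, and I have not determined the best rate of convergence in $\sigma$. The construction also uses the fact that only arms in use emit signals, so that a lone experimenter who stops cannot be carried across a wall. It does not cover news that arrives regardless of the players' actions.

# Appendix

### Proof of Lemma 3.1

The planner can ignore the signals, so $U^\sigma\ge U^0$. By the closed form in Proposition 3.2 of Klein and Rady, $U^0$ is $C^1$ and piecewise $C^2$, and $p^2(1-p)^2(U^0)''$ is bounded. The signals add $(k_1+k_2)\frac\varepsilon rp^2(1-p)^2u''$ to the planner's Bellman equation. Hence $U^0+C\sigma^2$ is a supersolution for large $C$, and Itô's formula gives the upper bound. ∎

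### Proof of Lemma 4.1

By (3), the bracket multiplying $k_1$ in (2) equals $\chi$ under $(0,1)$, $\chi/2$ under $(1,1)$, and $rf$ under $(1,0)$. So the conditions say that $f$ solves (2) away from the switching points.

Suppose they hold, and apply the Itô–Meyer formula to $e^{-rt}u_1(p_t)$ along any deviation. By the occupation times formula, no time is spent at switching points while $k_1+k_2>0$. While $k_1+k_2=0$, the belief is constant and $u_1\ge s$. Thus the expected flow payoffs accumulated up to $t$, plus $e^{-rt}u_1(p_t)$, form a bounded supermartingale, and the deviation yields at most $u_1$.

Conversely, $f\ge0$ is necessary because player 1 can secure $s$. If one of the conditions on $\chi$ fails, it fails on an open interval where $k_2=1$. Reversing $k_1$ there gives another profile with $k_1+k_2\ge1$. By the same formula, it is strictly better for player 1 from any state in that interval. ∎

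### Closed Forms and an Auxiliary Result

Since $u_1$ is bounded, $|f|\le C(1+e^{-x})$, uniformly over profiles and $\sigma$. The solutions of (3) are as follows.

Under $(0,1)$, $f=S-F$ with $S'=\mu S$ and $F'=-\nu F$. Here $0<\mu<r$, $\mu=r+O(\varepsilon)$ and $\nu=1/\varepsilon+1+\mu$. Hence
$$f'=\mu f+(\nu+\mu)F. \tag{4}$$
Since $\chi=(1+r)w+(r-1)f-2f'$, this gives
$$\chi'-\mu\chi=(1+r)(w'-\mu w)+(2\nu+r-1)(\nu+\mu)F. \tag{5}$$

Under $(1,0)$, $f=S+F$ with $(S-m)'=-\tilde\mu(S-m)$ and $F'=\tilde\nu F$. Here $\tilde\mu=1+r+O(\varepsilon)$ and $\tilde\nu=1/\varepsilon+O(1)$. By (1), on compact sets,
$$f'=M+(\tilde\nu+\tilde\mu)F+O(\varepsilon). \tag{6}$$

I call $S$ the slow part and $F$ the fast part. The growth bound forces $F=0$ on a $(0,1)$ interval that is unbounded below and on a $(1,0)$ interval that is unbounded above. Consider instead a $(0,1)$ or $(1,0)$ interval in a fixed compact set, whose length divided by $\varepsilon$ tends to infinity. Solving for $S$ and $F$ from the two end values of $f$ shows that both are $O(1)$ there.

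Under $(1,1)$, put $v=f-w$ and $h=\sigma/\sqrt{1+r}$. Then $h^2(v''+v')=v$, so on an interval $(y,z)$,
$$v=A_+e^{\kappa_+(x-z)}+A_-e^{-\kappa_-(x-y)},\qquad h\kappa_\pm=1+O(h). \tag{7}$$
Moreover, $\chi=2rm+(r-1)v-2v'$, and therefore
$$h^2(\chi''+\chi')=\chi-2rm. \tag{8}$$

**Lemma A.1** *Let $I\subset(-\infty,x^m)$ be a compact interval of positive length. For small $\sigma>0$, no MPE prescribes $(1,1)$ throughout the interior of $I$.*

Proof: Otherwise (7) holds on $I$, with $A_\pm=O(1)$ because $v$ is bounded. At the midpoint of $I$, both $v$ and $v'$ then tend to 0, so $\chi\to2rm<0$. This contradicts Lemma 4.1. ∎

### Proof of Proposition 5.1

By symmetry, it is enough to consider player 1 on the whole line. Define
$$q(x)=\frac{rw(x)}{w'(x)}=r(e^{x-x^*}-1),$$
$$N(x,L)=\frac{w'(x)+rm(x)\cosh L}{\sinh L}=w'(x)\,\frac{1-[1-q(x)]\cosh L}{\sinh L}.$$
The function $q$ is strictly increasing, with $q(x^*)=0$ and $q(x^m)=1$. For $j\ge1$ we have $x^*<-c_j<x^m$, so $\cosh L_j^*=1/[1-q(-c_j)]$ defines $L_j^*>0$. Then $N(-c_j,L)$ has the sign of $L_j^*-L$. Also $N(c_j,L_j^*)>0$, because $q(c_j)>q(-c_j)$.

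Parametrize the profiles in the statement by $b_0$ and $(L_j,t_j)_{j=1}^n$, where
$$b_j-a_j=L_jh,\qquad e^{-(a_j-c_j)/\varepsilon}=t_j\,\varepsilon h .$$
The parameters range over the box
$$b_0\in[\underline b,\,c_0+\eta],\qquad |L_j-L_j^*|\le\eta,\qquad t_j\in[t_-,t_+],$$
with $\underline b=c_0-\eta$ if $c_0>0$ and $\underline b=\eta h$ if $c_0=0$. The small constant $\eta>0$ is fixed first, then $0<t_-<t_+$, and then $\sigma\to0$. All estimates are uniform over the box.

For small $\eta$ and $\sigma$, the switching points are ordered as stated and lie in a fixed compact subset of $(x^*,-x^*)$, on which $w>0$. Every well has length $Lh$ with $L$ bounded away from 0.

*Step 1: The ends of a well.* Every bounded $(0,1)$ or $(1,0)$ interval joins a wall to a well. Its fast part is $O(1)$ at the wall and decays towards the well. Across a buffer it decays by the factor $t_j\varepsilon h(1+o(1))$. Across any other such interval it decays by a factor that is exponentially small in $1/\varepsilon$.

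Each well $(y,z)$ has $(0,1)$ on its left and $(1,0)$ on its right. Since $f$ is $C^1$, equations (4) and (6) give
$$f'(y)=rf(y)+O(h),\qquad f'(z)=M(z)+O(h). \tag{9}$$

*Step 2: Inside a well.* Let $z-y=Lh$. By (9), $v'(y)$ and $v'(z)$ are bounded. In (7) we have $e^{-\kappa_\pm Lh}=e^{-L}+O(h)$, uniformly in $L$. Solving for $A_\pm$ from the two end slopes shows that $v=O(h)$ on the well, and that
$$\frac{v(y)}h=\frac{v'(z)-v'(y)\cosh L}{\sinh L}+O(h).$$
Now (9) and (1) give $v'(y)=rm(y)+O(h)$ and $v'(z)=-w'(z)+O(h)$. As $L/\sinh L$ is bounded, we may replace $w'(z)$ by $w'(y)$, and obtain $v(y)=-hN(y,L)+O(h^2)$. Together with (4) and (9), this yields
$$\chi(y)=(1+r)hN(y,L)-2(\nu+\mu)F(y)+O(h^2), \tag{10}$$
$$\chi(z)=2rw(z)+O(h)>0. \tag{11}$$
In (10), $F$ is the fast part on the interval to the left of $y$.

*Step 3: The walls.* At a wall $c$, let $J=S(c+)-S(c-)$. Continuity of $f$ gives $F(c-)+F(c+)=J$. Continuity of $f'$ gives $\tilde\nu F(c-)=\nu F(c+)+O(1)$. Hence
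$$F(c\pm)=J/2+O(\varepsilon).$$

By Steps 1 and 2, each slow part equals $w+O(h)$ at its well. It is therefore within $o(1)$ of the solution $\phi$ of the noiseless equation that equals $w$ there. That equation is $\phi'=r\phi$ under $(0,1)$ and $\phi'=(1+r)(w-\phi)$ under $(1,0)$. Since buffers shrink to points, the jumps at $c_j$ and $-c_j$ are, respectively,
$$J_j=\int_{b_{j-1}}^{c_j}e^{-(1+r)(c_j-x)}\,w'(x)\,dx+o(1),$$
$$J_{-j}=-r\int_{-c_j}^{-b_{j-1}}e^{-r(x+c_j)}\,m(x)\,dx+o(1).$$
We have $w'>0$, and $m<0$ below $-c_0$. For small $\eta$ and $\sigma$, all jumps therefore lie in a compact subset of $(0,\infty)$ that does not depend on $t_\pm$. In particular, all fast parts are nonnegative. Furthermore,
$$2(\nu+\mu)F(a_j)=\big(t_jJ_j+o(1)\big)h. \tag{12}$$

*Step 4: Indifference.* The left ends of the wells are $-b_0$ and the points $-b_j$ and $a_j$ for $j\ge1$. Only the $a_j$ are preceded by buffers. By (10) and (12),
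$$\begin{aligned}
\chi(-b_0)/h&=(1+r)N(-b_0,\,2b_0/h)+o(1),\\
\chi(-b_j)/h&=(1+r)N(-c_j,L_j)+o(1),\\
\chi(a_j)/h&=(1+r)N(c_j,L_j)-t_jJ_j+o(1).
\end{aligned}$$
The left-hand sides are continuous in the parameters, because $f$ is determined by a nonsingular finite linear system with continuous coefficients. Their signs on the faces of the box are as follows.

- If $b_0\to b>0$, the first expression tends to $(1+r)rm(-b)$. It is thus negative at $b_0=c_0+\eta$ and, if $c_0>0$, positive at $b_0=c_0-\eta$. If $c_0=0$, then at $b_0=\eta h$ it tends to $(1+r)N(0,2\eta)$, which is positive for small $\eta$ since $q(0)>0$.
- The second is positive at $L_j=L_j^*-\eta$ and negative at $L_j=L_j^*+\eta$.
- For small $\eta$, $N(c_j,L_j)$ is positive and bounded away from 0. So the third is positive at $t_j=t_-$ and negative at $t_j=t_+$, if $t_-$ is small and $t_+$ is large.

The Poincaré–Miranda theorem (Kulpa 1997) states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th component has opposite signs on the two $i$th faces. For every small $\sigma$, we can therefore choose the parameters so that $\chi=0$ at the left end of every well. The limit in the first item also shows that $b_0\to c_0$ for any such choice.

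*Step 5: Best responses.* Let $(y,z)$ be a well and $I$ the $(0,1)$ interval on its left. Since $\chi(y)=0$, the first two lines of (3) agree at $y$. So $f''$ and $\chi'$ are continuous there.

Suppose that $\chi$ is negative somewhere in the well. By (11), it has a negative minimum at an interior point $x_2$, and (8) gives $m(x_2)<0$. Then $m<0$ on $[y,x_2]$. In particular $w'(y)>rw(y)>\mu w(y)$, so (5) and $F\ge0$ give $\chi'(y)>0$. Hence $\chi$ has a positive local maximum at some $x_1\in(y,x_2)$. There (8) gives $m(x_1)>0$, a contradiction. Thus $\chi\ge0$ on the well, and consequently $\chi'(y)\ge0$.

On $I$, the right-hand side of (5) is decreasing in $x$, and at $y$ it equals $\chi'(y)\ge0$. So $e^{-\mu x}\chi$ is nondecreasing on $I$. As it vanishes at $y$, we have $\chi\le0$ on $I$.

Finally, consider the $(1,0)$ interval that starts at $z$. There $F\ge0$, and $S$ is uniformly within $o(1)$ of the increasing function $\phi\ge w(z)>0$. So $f>0$. By Lemma 4.1, the profile is an MPE.

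*Step 6: Payoffs.* On the wells, $f=w+O(h)$. Every other interval in $[-b_n,b_n]$ has length at most $\delta+o(1)$. On it, Step 3 gives $|S-w|\le C\delta+o(1)$ and $F\le J/2+o(1)\le C\delta+o(1)$. The constant depends only on $r$ and on bounds for $w$ and $w'$ on $[x^*,-x^*]$. On the two unbounded intervals, $F=0$ and $f(\pm b_n)\to w(\pm c_n)$, so $f-f_{-c_n}\to0$ uniformly there. ∎

### Proof of Proposition 5.2

(i) The condition means that $x^*\le\hat x\le-c_0$. If $\hat x=-c_0$, apply Proposition 5.1 with $n=0$. If $x^*<\hat x<-c_0$, take $c_n=-\hat x$, equally spaced $c_j$, and $n$ large. The case $\hat x=x^*$ follows because $f_{\hat x}$ is continuous in $\hat x$ in the supremum norm.

(ii) If $\hat x<x^*$, then $f_{\hat x}(\hat x)<0$, whereas each player can secure $s$. So let $x^m<\hat x\le0$, and suppose that there is such a sequence. Both normalized payoffs then converge to $\phi=f_{\hat x}$, uniformly on compact sets. Put $M^0=(1+r)(w-\phi)$.

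On $(x^m,\hat x)$ we have $\phi'=r\phi>0$. There we also have $M^0>0$, because $we^{-rx}$ is strictly decreasing above $x^m$ by (1). On $(-\hat x,\infty)$ we have $\phi'=M^0>0$. Choose a compact interval $I\subset(x^m,\hat x)$ of positive length and a number $\beta>0$ such that $4\beta<M^0<5\beta$ on $-I$.

By (3) and Lemma 4.1, each player's payoff satisfies
$$\varepsilon(f''+f')=f'-M\ \text{ where he experiments alone},\qquad \varepsilon(f''+f')\le-M/2\ \text{ elsewhere}. \tag{13}$$
On an interval where $M>\gamma$ for a constant $\gamma\ge0$, (13) makes both one-sided second derivatives negative wherever $f'=\gamma$. Once $f'\le\gamma$, it therefore stays so up to the right end of the interval. If $\phi'>\gamma$, uniform convergence rules this out on any final segment of fixed length. Apply this to slightly enlarged intervals, with $\gamma=0$ and $\gamma=3\beta$. For small $\sigma$, we obtain $f'>0$ on $I$ and $f'>3\beta$ on $-I$.

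Let $\Omega$ be the part of $-I$ on which the player does not experiment alone. Since $f'-M/2\ge\beta/2$ on $-I$, (13) gives
$$\varepsilon(f''+f')\le f'-M-\tfrac\beta2\mathbf 1_\Omega\quad\text{on }-I.$$
Multiply by a smooth $\zeta\ge0$ supported in the interior of $-I$, and integrate by parts. The left-hand side tends to 0, and $\int\zeta(f'-M)\to\int\zeta(\phi'-M^0)=0$. Hence the measure of $\Omega$ tends to 0.

Applied to player 2, this shows that $(0,1)$ is played on all of $I$ except a set of vanishing measure. Where it is played, player 1's constraint $\chi\le0$ reads $f'\ge rf+M/2$. On the rest of $I$, $f'>0$. Integrating over $I$ and passing to the limit gives $\int_I\phi'\ge\int_I(r\phi+M^0/2)$. This contradicts $\phi'=r\phi$ and $M^0>0$. ∎

### Proof of Proposition 5.4

Existence is Proposition 5.1 with $n=0$. Now let player 1 play risky above $a$ and player 2 below $b$ in some MPE. Then $a\le b$, and $f'=\mu f$ on $(-\infty,a]$.

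Suppose that $a=b$. Exchanging the players if necessary, we may assume $a\ge0$. The fast parts vanish on both sides of $a$. So $f'(a)=rf(a)+O(\varepsilon)=M(a)+O(\varepsilon)$, uniformly in $a\ge0$. It follows that
$$\chi(a)=\frac{r(1+r)}{1+2r}\,w(a)+O(\varepsilon),$$
which is positive for small $\sigma$ since $w(a)\ge w(0)>0$. This contradicts Lemma 4.1.

Hence $a<b$ and $\chi(a)=0$, that is, $(1+r)w(a)=(1-r+2\mu)f(a)$. The equations (3) are linear with constant coefficients, and $w(x)=1-e^{x^*-a}e^{-(x-a)}$. Therefore $f(a)=G-e^{x^*-a}B$, where $G$ and $B$ depend on the cutoffs only through $b-a$. Here $G$ is the value obtained on replacing $w$ by 1, so $0\le G\le1$ by the maximum principle. The indifference condition becomes
$$(1+r)-(1-r+2\mu)G=e^{x^*-a}\big[(1+r)-(1-r+2\mu)B\big].$$
The left-hand side is positive because $\mu<r$. So this equation determines $a$ from $b-a$. Player 2's own cutoff $-b$ solves the same equation, whence $a=-b$.

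Lemma A.1 gives $\limsup b\le c_0$, which settles the case $c_0=0$. Suppose that $c_0>0$ and that $b\le c_0-\eta$ along a sequence, for some $\eta>0$. Then $x^m+\eta\le a<0$. Since $\chi\le0$ below $a$ and $\chi(a)=0$, equations (5) and (1) give
$$0\le\chi'(a-)=(1+r)(w'-\mu w)(a)=-(1+r)r\,m(a)+O(\varepsilon).$$
The last expression is negative for small $\sigma$, a contradiction. So $a=-b\to-c_0=\min\{x^m,0\}$. ∎

### Proof of Proposition 5.5

Let $\bar x$ be the log-odds of $\bar p$. The equilibrium of Proposition 5.1 has $6n+2$ switching points. For $K\ge8$, take $n=\lfloor(K-2)/6\rfloor$ and equally spaced walls with $c_n=-\bar x$. Proposition 5.1 and Lemma 3.1 then give the upper bound. For $2\le K<8$, take $n=0$ and note that the loss is at most $g$.

For the lower bound, fix a compact interval $I\subset(\bar x,-c_0)$ of length $|I|>0$. Take MPE with at most $K$ switching points, with $\sigma\to0$ and with losses tending to $\Lambda=\liminf_{\sigma\downarrow0}\ell(\sigma,K)$. Divide $I$ into $2K$ equal parts. Along a subsequence, the same action pair is played throughout the interior of the same part $I'$. By Lemma A.1, this pair is $(0,1)$ or $(1,0)$.

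The slow parts on $I'$ are bounded, and the fast parts vanish in its interior. Along a further subsequence, both payoffs therefore converge there to solutions of the noiseless equations. Let $D$ be $u_{11}$ minus the limit of the average payoff, viewed as a function of $x$. By Lemma 3.1, $0\le D\le\Lambda$. The noiseless equations give
$$D'=(r+1-p)D-\frac{rs}2\Big(\frac p{\bar p}-1\Big)\quad\text{under }(0,1),$$
$$-D'=(r+p)D-\frac{rs}2\Big(\frac{1-p}{\bar p}-1\Big)\quad\text{under }(1,0).$$
On $I$, both subtracted terms are at least some $\gamma>0$ that does not depend on $K$. Integrating over $I'$ gives $\Lambda\ge|I'|\,[\gamma-(1+r)\Lambda]$. Hence
$$\Lambda\ge\frac{\gamma|I|}{2K+(1+r)|I|},$$
which is the required bound. ∎
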